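# Two-Prover Games and Protein Structure Alignment: Almost Polynomial NP-Hardness of Approximating Contact Map Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the contact map overlap of two proteins can be approximated in the cubic lattice model. We prove that, for some constant $c>0$, it is NP-hard to approximate the overlap of two self-avoiding walks in $\mathbb Z^3$ within a factor $n^{c/\log\log n}$, where $n$ is the length of the longer walk. This holds even if each residue has at most one contact and each walk fills a constant fraction of its bounding box. In the plane, by contrast, a constant factor is known to be achievable. We prove the same lower bound for the longest common pattern of two permutations. The main tool is a proof system for 3SAT with two provers and several rounds. On formulas of size $N$ it uses $O(\log N)$ random bits and answer bits, and has error $N^{-\Omega(1/\log\log N)}$. We show that order-preserving alignments can simulate such provers.

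## 1 Introduction

The *contact map overlap* (CMO) is a standard measure of the similarity of two protein folds [14, 15]. A fold is represented by the pairs of its residues that lie close together in space. One looks for an order-preserving alignment of two chains that preserves as many of these contacts as possible. Carr, Lancia and Istrail [10] formulated CMO as an independent set problem and solved instances on real proteins by branch and cut. They explained the quality of their bounds by the perfection of the graph that encodes the order constraints. Their work raises the question of how good a bound any efficient method can guarantee for chains folded in three-dimensional space.

The usual mathematical model of a fold is a self-avoiding walk in a lattice. Goldman, Istrail and Papadimitriou [15] proved that CMO is MAXSNP-hard for abstract contact maps of degree one. For walks in $\mathbb Z^2$ they proved NP-hardness and gave a 3-approximation. In three dimensions, Agarwal, Mustafa and Wang [1] obtained the ratio $O(\sqrt n)$. To our knowledge, it has remained open whether a constant ratio is possible in three dimensions, and even for abstract contact maps of degree one.

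In this paper we show that, unless $P=NP$, the three-dimensional problem has no constant or polylogarithmic ratio, nor even a ratio $2^{(\log n)^{1-\epsilon}}$. We prove that for some $c>0$ it is NP-hard to distinguish the following two cases for a pair of walks in $\mathbb Z^3$, the longer of which has $n$ residues (Theorem 3):

- some alignment preserves *all* the contacts of the first walk;
- every alignment preserves less than a fraction $n^{-c/\log\log n}$ of them.

The reduction is deterministic. Its walks have at most one contact per residue, at least 99% of their residues are in contact, and they fill at least $1/20$ of their bounding boxes.

The same gap holds for the *longest common pattern* of two permutations. That problem is NP-hard by the theorem of Bose, Buss and Lubiw [8]. Bouvel, Rossin and Vialette [9] proved a square-root lower bound on the approximation ratio, but only for algorithms whose output belongs to a fixed pattern-avoiding class. Our bound applies to all polynomial algorithms, unless $P=NP$.

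Hardness proofs of this kind usually start from Label Cover, that is, from games with two provers and one round. The games of Dinur and Steurer [13] would give us a polylogarithmic factor. Parallel repetition [21] would give $2^{(\log n)^{1-\epsilon}}$, under the stronger assumption that NP has no quasi-polynomial algorithms. Polynomially small error is the subject of the sliding scale and projection games conjectures [5, 20]. We need no such assumption, because an alignment can express more than a labeling. With lexicographic orders, it can express a prover who must answer each question *before seeing the next one*. The two ends of the contacts give us two such provers (Theorem 1).

We then show that two interactive provers suffice for almost polynomially small error (Theorem 2). The closest earlier result is due to Dinur, Harsha and Kindler [12], building on [4, 11, 22]. They reach error $N^{-1/(\log\log N)^{O(1)}}$ by repeated proof composition [3], with a number of separate provers that grows with $N$. We use the same kind of algebraic recursion. We also take from [12] the idea of decoding to one codeword at each point, so that the errors of the levels add up instead of being multiplied by list sizes. What is new is that the questions are arranged in two nested chains, so that two provers can play all the levels in alternation. A similar alternation is used to sustain relativistic bit commitments [17, 19].

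Apart from elementary facts, the only result we use without proof is the line-point low-degree test [4, 16]. All logarithms are in base 2.

## 2 Contact Maps and Common Patterns of Permutations

A *contact map* is a graph whose nodes, the *residues*, are totally ordered. Its edges are the *contacts*. The smaller end of a contact is its *tail* and the larger one its *head*. An *alignment* of two contact maps is an increasing bijection from a set of residues of the first to a set of residues of the second. A contact is *shared* if its ends are sent to the ends of a contact. The *overlap* is the largest number of contacts shared by an alignment.

A *walk* is a sequence $p_1,\dots,p_n$ of distinct points of $\mathbb Z^3$ in which consecutive points are at distance 1. Its contact map has a contact $(i,j)$ whenever $j\ge i+2$ and $\|p_i-p_j\|=1$.

We regard a *permutation* as a finite set with two total orders $<_1$ and $<_2$. It is *increasing* if the two orders coincide and *decreasing* if they are opposite. A *match* of $\pi$ and $\sigma$ is a bijection from a subset of $\pi$ to a subset of $\sigma$ that preserves both orders. We denote by $\mathrm{ov}(\pi,\sigma)$ the largest size of a match. This is the length of a longest common pattern.

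The contact map $C(\pi)$ has one contact for each element of $\pi$, and these contacts are disjoint. All the tails come first, in the order $<_1$, and all the heads follow, in the order $<_2$. An alignment sends the tail of a shared contact to a tail and its head to a head. Hence the overlap of $C(\pi)$ and $C(\sigma)$ is exactly $\mathrm{ov}(\pi,\sigma)$. Inserting isolated residues does not change it.

If the elements of $\pi$ and $\sigma$ have colors, we write $\mathrm{ov}_c(\pi,\sigma)$ for the largest size of a match that preserves colors. Suppose that to each color $a$ we associate a permutation $\rho_a$ of length $M$. The *inflation* $\pi^*$ consists of the pairs $(e,x)$, where $e\in\pi$ and $x$ is an element of the permutation associated to the color of $e$. Each of its two orders is lexicographic. The inflation has no colors.

**Lemma 1** *Suppose that $\mathrm{ov}(\rho_a,\rho_{a'})\le\mu$ for all colors $a\ne a'$, with $\mu=0$ if there is only one color. Then*

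$$M\,\mathrm{ov}_c(\pi,\sigma)\le \mathrm{ov}(\pi^*,\sigma^*)\le M\,\mathrm{ov}_c(\pi,\sigma)+\mu\,|\pi|\,|\sigma|.$$

**Proof** For the lower bound, inflate a color-preserving match.

For the upper bound, take a match of $\pi^*$ and $\sigma^*$. Form a bipartite multigraph with an edge $ef$ for each matched pair $(e,x)\mapsto(f,x')$. If $e$ and $f$ have different colors, at most $\mu$ edges join them. Delete all such edges.

The remaining multigraph has maximum degree at most $M$. By König's edge-coloring theorem it is a union of $M$ matchings. Two edges of one matching have different ends both in $\pi$ and in $\sigma$, so the lexicographic comparisons between them are decided by these ends. Each matching is therefore a color-preserving match of $\pi$ and $\sigma$. ◇

### 2.1 A Family of Dissimilar Permutations

To remove colors by Lemma 1 we need many permutations with small pairwise overlaps. We obtain them from the greedy construction of deletion codes, which goes back to Levenshtein [18].

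**Lemma 2** *Given $K\ge2$, we can construct in time polynomial in $K$ permutations $\rho_1,\dots,\rho_K$ of a common length $M$ such that $\mathrm{ov}(\rho_a,\rho_{a'})\le M/K$ for $a\neq a'$.*

**Proof** Let $b=2^{40}$. For a binary word $w$, let $\rho_w$ be the following permutation on $\{1,\dots,b\}^{|w|}$. The order $<_1$ is lexicographic. The order $<_2$ is also lexicographic, but it reverses the order of coordinate $i$ whenever $w_i=1$. Write $\mathrm{lcs}$ for the length of a longest common subsequence. We claim that, for words of any lengths,

$$\mathrm{ov}(\rho_w,\rho_{w'})\le(2b)^{\mathrm{lcs}(w,w')}. \tag{1}$$

We use induction on $|w|$. A match with at most one pair satisfies the bound. Otherwise, list its pairs $x\mapsto x'$ in the order $<_1$. Let $i$ be the first coordinate in which the $x$'s are not all equal, and let $j$ be the first in which the $x'$'s are not all equal. Both $x_i$ and $x'_j$ are nondecreasing along the list. So the first and the last pair differ both in $x_i$ and in $x'_j$. Comparing these two pairs under $<_2$ shows that $w_i=w'_j$.

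The pair $(x_i,x'_j)$ takes at most $2b-1$ values along the list. The part of the match with one given value is a match for the suffixes $w_{>i}$ and $w'_{>j}$. Since $w_i=w'_j$, the lcs of these suffixes is at most $\mathrm{lcs}(w,w')-1$. This proves (1).

Let $\kappa$ be the least multiple of 20 with $2^{\kappa/3}\ge K$. For $w\in\{0,1\}^\kappa$, the number of words $w'\in\{0,1\}^\kappa$ with $\mathrm{lcs}(w,w')\ge19\kappa/20$ is at most

$$\binom{\kappa}{\kappa/20}^2\,2^{\kappa/20}\le2^{(2\cdot0.29+0.05)\kappa}\le2^{2\kappa/3}.$$

Hence a greedy search finds $K$ words whose pairwise lcs is less than $19\kappa/20$. Their permutations have length $M=2^{40\kappa}=O(K^{120})$. By (1), their pairwise overlaps are at most $2^{41\cdot19\kappa/20}\le2^{39\kappa}\le M/K$. ◇

## 3 Folding a Permutation in the Cubic Lattice

Call a walk *compact* if every residue has at most one contact, at least 99% of the residues have exactly one, and the walk occupies at least $1/20$ of the lattice points of its bounding box.

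**Lemma 3** *There is a constant $w_0\ge4$ with the following property. Let $\pi$ be a permutation of length $\ell\ge1$, and let $w\ge\max\{\ell,w_0\}$ be even. Let $\pi^*$ be obtained by inflating each element of $\pi$ by the increasing permutation of length $w^2+w-1$. In time polynomial in $w$ we can construct a compact walk whose contact map, without its isolated residues, is $C(\pi^*)$.*

**Proof** Put $Y=2w-2$. Let $S$ be the planar path that runs through the rows $\{1,\dots,w\}\times\{y\}$, for $y=0,2,\dots,Y$, in alternating directions, with one connecting point between consecutive rows. It starts at $(1,0)$, ends at $(1,Y)$, has $w^2+w-1$ points, and has no contacts.

Number the elements of $\pi$ as $e=1,\dots,\ell$. The *tail piece* of $e$ is the copy of $S$ at height $z=4e$. The *head piece* of $e$ is the copy of $S$ at height $4e+1$, preceded by $(1,0,4e+2)$ and followed by $(1,Y,4e+2)$. The only contacts among all these pieces join corresponding points of the two copies of $S$ that belong to the same element.

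List the tail pieces in the order $<_1$ and then the head pieces in the order $<_2$. The $i$-th piece runs from $(1,0,h_i)$ to $(1,Y,h_i)$, where $h_1,\dots,h_{2\ell}$ are distinct even numbers. We join it to the next piece by the path with corners

$$(1,Y,h_i),\ (-2i,Y,h_i),\ (-2i,2,h_i),\ (-2i,2,h_{i+1}),\ (-2i,0,h_{i+1}),\ (1,0,h_{i+1}).$$

These connecting paths are disjoint. Indeed, their segments parallel to the $x$-axis lie on distinct lines in the planes $y=Y$ and $y=0$. The rest of the $i$-th path lies in its own plane $x=-2i$, and meets the planes $y=Y$ and $y=0$ only on its own two segments.

The connecting paths create no contacts. In the half-space $x\le0$, every point of the walk has at most one odd coordinate. If two such points are adjacent, one of them has only even coordinates, and the other differs from it in its unique odd coordinate. The walk passes through the second point along that coordinate, so the two points are consecutive. Also, each point of the walk with $x=0$ is consecutive with its neighbor at $x=1$.

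Thus the contact map is as stated. There are at least $2\ell w^2$ residues in contact and $O(\ell w)$ others. The bounding box has at most $5w\cdot2w\cdot4\ell$ points. So the walk is compact if $w_0$ is large enough. ◇

## 4 Two-Prover Games as Alignment Problems

A *game with $r$ rounds* consists of:

- a finite set $\Omega$ of random choices and an answer alphabet $\Sigma$;
- for each $\omega\in\Omega$, questions $\alpha_1(\omega),\dots,\alpha_r(\omega)$ to the first prover and $\beta_1(\omega),\dots,\beta_r(\omega)$ to the second;
- a set of *accepted* triples $(\omega,a,b)\in\Omega\times\Sigma^r\times\Sigma^r$.

All these data are given by explicit tables. A *strategy* of the first prover gives $a_i$ as a function of $\alpha_1,\dots,\alpha_i$ only, for each $i$. A strategy of the second gives $b_i$ as a function of $\beta_1,\dots,\beta_i$ only. The *value* of the game, denoted $\mathrm{val}$, is the largest acceptance probability of a pair of strategies when $\omega$ is uniform.

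Given a game and an integer $R\ge1$, we define two colored permutations. The elements of $\pi$ are the pairs $(\omega,j)$ with $\omega\in\Omega$ and $j\in\{1,\dots,R\}^r$. Each of them is its own color. The elements of $\sigma$ are the tuples $(\omega,j,a,b)$ such that $(\omega,a,b)$ is accepted. The color of such a tuple is $(\omega,j)$.

Fix arbitrary total orders on $\Omega$, on $\Sigma$ and on the questions. The order $<_1$ compares the following keys lexicographically:

$$\begin{array}{ll}
\text{in }\pi: & (\alpha_1,j_1,\ \alpha_2,j_2,\ \dots,\ \alpha_r,j_r,\ \omega),\\
\text{in }\sigma: & (\alpha_1,a_1,j_1,\ \alpha_2,a_2,j_2,\ \dots,\ \alpha_r,a_r,j_r,\ \omega,b).
\end{array}$$

The order $<_2$ is defined in the same way, with $\beta$ in place of $\alpha$ and with $a$ and $b$ exchanged.

**Lemma 4** *If $\mathrm{val}=1$ then $\mathrm{ov}_c(\pi,\sigma)=|\pi|$. In every case,*

$$\mathrm{ov}_c(\pi,\sigma)\le\Big(\mathrm{val}+\frac{2r|\Sigma|}{R}\Big)|\pi|.$$

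**Proof** Suppose that two strategies always win, and send $(\omega,j)$ to $(\omega,j,a(\omega),b(\omega))$. Take two elements of $\pi$ and the first entry in which their $<_1$ keys differ. Every answer placed before that entry in the key of $\sigma$ depends only on questions on which the two elements agree. So the same entry decides the comparison of the images. The same holds for $<_2$, and the first assertion follows.

Now take any color-preserving match, with domain $S\subseteq\pi$. It assigns answers $a(s)$ and $b(s)$ to each $s\in S$. A *cell of level $i$* is a class of elements of $\pi$ with the same $(\alpha_1,j_1,\dots,\alpha_i,j_i)$. Call it *pure* if $(a_1,\dots,a_i)$ is constant on its intersection with $S$. The only cell of level 0 is pure.

Consider the elements of a pure cell of level $i-1$ that have a given question $\alpha_i$. The index $j_i$ divides them into $R$ cells of equal size. Let $s,s'\in S$ be two of these elements with $j_i(s)<j_i(s')$. Then $s<_1s'$, and the keys of their images agree up to and including $\alpha_i$. Therefore $a_i(s)\le a_i(s')$.

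So the smallest answer $a_i$ in each of these cells is at least the largest one in the preceding cells. An impure cell among them contains two different answers $a_i$. It follows that fewer than $|\Sigma|$ of the $R$ cells are impure.

Classify the elements of $\pi$ by the first level at which their cell is impure. We find that at most a fraction $r|\Sigma|/R$ of them lie in some impure cell. The same bound holds for the cells defined by the second prover. Let $S'$ consist of the elements of $S$ that lie only in pure cells, for both provers.

For each fixed $j$ we define a strategy of the first prover. On questions $\alpha_1,\dots,\alpha_i$, he looks at the cell $(\alpha_1,j_1,\dots,\alpha_i,j_i)$. If it is pure and meets $S$, he answers with its common value of $a_i$. Otherwise he answers arbitrarily. Define the second strategy in the same way. These strategies win on every $\omega$ with $(\omega,j)\in S'$. Summing over $j$ gives $|S'|\le\mathrm{val}\cdot|\pi|$. ◇

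The *relative overlap* of two walks is their overlap divided by the number of contacts of the first. For two permutations it is $\mathrm{ov}(\pi,\sigma)/|\pi|$.

**Theorem 1** *Let a game with $r$ rounds and at least one accepted triple be given, together with an integer $J\ge1$. In time polynomial in $|\Omega|\,(2r|\Sigma|J)^r$ we can construct a pair of permutations and a pair of compact walks, both with the same relative overlap $\theta$, such that $\theta\le\mathrm{val}+2/J$, and $\theta=1$ if $\mathrm{val}=1$.*

**Proof** Apply Lemma 4 with $R=2r|\Sigma|J$. Both $\pi$ and $\sigma$ have at most $|\Omega|R^{3r}$ elements. Apply Lemma 2 with $K=J(|\pi|+|\sigma|)$, give a different permutation to each of the $|\pi|$ colors, and inflate. The error term in Lemma 1 is at most $|\pi||\sigma|M/K\le|\pi^*|/J$. Hence the relative overlap $\theta$ of $\pi^*$ and $\sigma^*$ has the two required properties.

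Finally, apply Lemma 3 to $\pi^*$ and to $\sigma^*$ with the same $w$, the least one admissible for both. By Lemma 1 with one color, this multiplies the overlap by exactly $w^2+w-1$. It multiplies the numbers of contacts by the same factor. ◇

## 5 A Two-Prover Game for 3SAT

Let $\varphi$ be a formula with three literals per clause, and with at most $N$ variables and $N$ clauses. We assume throughout that $N$ exceeds a suitable absolute constant. Let $\lambda=2^L$ be a power of two with $\lambda\ge2\log\log N$, and put

$$\Delta=2^\lambda,\qquad\epsilon=\Delta^{-2}.$$

Our goal is a game with error $1/\Delta$. Degrees are total degrees unless we say otherwise. We often use the Schwartz–Zippel bound: a nonzero polynomial of degree at most $D$ vanishes on at most a fraction $D/q$ of $\mathbb F_q^m$.

We use the low-degree test in the following form, due to Harsha, Kumar, Saptharishi and Sudan [16, Theorem 1.5].

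**Low-degree test** *There is a constant $\tau\in(0,1]$ such that the following holds for all $m$, $D$, all finite fields $\mathbb F_q$, and all $\epsilon_0\in(0,1)$ with $\epsilon_0>(D/q)^\tau$. Let $f:\mathbb F_q^m\to\mathbb F_q$, and let a polynomial $P_\ell$ of degree at most $D$ be given on each line $\ell$. Suppose that $f(x)=P_\ell(x)$ with probability at least $\epsilon_1>\epsilon_0$, for a random point $x$ and a random line $\ell$ through it. Then some $m$-variate polynomial of degree at most $D$ agrees with $f$ on at least a fraction $\epsilon_1-\epsilon_0$ of $\mathbb F_q^m$.*

Fix an integer $C\ge10$ with $\tau(C-2)>2$. Let $q$ be a prime between $\Delta^C$ and $2\Delta^C$, and write $\mathbb F=\mathbb F_q$. The test then applies with $\epsilon_0=\epsilon$ to every $D\le\Delta^2$.

### 5.1 Checking the Formula with Five Values

This step is a standard arithmetization. The certificate of vanishing is that of Ben-Sasson and Sudan [7], packed into one polynomial as in [2].

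Let $h=\sqrt\Delta$, $H=\{0,\dots,h-1\}\subset\mathbb F$ and $Z_H(t)=\prod_{a\in H}(t-a)$. Put $\nu=\lceil\log N/\log h\rceil$ and $k=3(\nu+1)$. Since $h\ge\log N$ and $N$ is large, we have $k\le h$.

Name the variables of $\varphi$ by distinct points $\xi\in H^\nu$. A literal is a pair $(\xi,b)$, where $b\in\{0,1\}$ is the value that makes it true. A clause is then a point $\zeta=(\xi_1,b_1,\xi_2,b_2,\xi_3,b_3)$ of $H^k$. Let $\Phi$ be the polynomial of degree less than $h$ in each variable that is 1 on the clauses of $\varphi$ and 0 on the rest of $H^k$.

For any $\zeta\in\mathbb F^k$, split into blocks in the same way, define five points of $\mathbb F^k\times\mathbb F^k$:

$$p_l=\big((\xi_l,0,\dots,0),\,0\big)\quad(l=1,2,3),\qquad p_4=(\zeta,0),\qquad p_5=\big(\zeta,\,(Z_H(\zeta_1),\dots,Z_H(\zeta_k))\big).$$

We will test five values $v_1,\dots,v_5$ by the equation

$$v_5-v_4=\Phi(\zeta)\,(v_1-b_1)(v_2-b_2)(v_3-b_3). \tag{2}$$

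**Lemma 5** *If $\varphi$ is satisfiable, there is a polynomial $W$ in $2k$ variables, of degree at most $2\Delta$, such that the values $v_l=W(p_l)$ satisfy (2) for every $\zeta$. If $\varphi$ is unsatisfiable and $W$ has degree at most $\Delta^2$, these values satisfy (2) for at most a fraction $\epsilon$ of the $\zeta\in\mathbb F^k$.*

**Proof** For a polynomial $A$ in $\nu$ variables, let $P_A(\zeta)=\Phi(\zeta)\prod_{l=1}^3(A(\xi_l)-b_l)$.

If $\varphi$ is satisfiable, let $A$ interpolate a satisfying assignment, with degree less than $h$ in each variable. Then $P_A$ has degree at most $2kh\le2\Delta$ and vanishes on $H^k$. Divide it successively by $Z_H(\zeta_1),\dots,Z_H(\zeta_k)$. The remainder has degree less than $h$ in each variable and vanishes on $H^k$, so it is zero. Thus $P_A=\sum_jZ_H(\zeta_j)B_j(\zeta)$, with $\deg B_j\le2\Delta-h$. The polynomial

$$W(\zeta,\eta)=A(\xi_1)+\sum_{j=1}^k\eta_jB_j(\zeta)$$

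has the required property.

Now let $\varphi$ be unsatisfiable and $\deg W\le\Delta^2$. Put $A(\xi)=W((\xi,0,\dots,0),0)$. Equation (2) says that the polynomial $W(p_5)-W(p_4)-P_A(\zeta)$ vanishes at $\zeta$. Its degree is at most $\Delta^3\le\epsilon q$, so it suffices to show that it is nonzero.

Give the variable $\xi$ the value 1 if $A(\xi)=1$, and 0 otherwise. Some clause $\zeta$ is false under this assignment. At this clause $A(\xi_l)\ne b_l$ for $l=1,2,3$, so $P_A(\zeta)\ne0$. On the other hand $p_5=p_4$, because $\zeta\in H^k$. ◇

### 5.2 Decoding the Answers of a Prover

In this subsection $m\ge2$ and $2\le D\le\Delta^2$, and $f:\mathbb F^m\to\mathbb F$ is an arbitrary function. Let $\Lambda$ be the set of polynomials of degree at most $D$ that agree with $f$ on at least a fraction $\epsilon$ of $\mathbb F^m$. Call a point $x$ *explained* if $Q(x)=f(x)$ for some $Q\in\Lambda$. In that case let $\mathrm{dec}_D(f,x)$ be the first such $Q$ in a fixed ordering of all polynomials. Otherwise let it be the zero polynomial.

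The next lemma is the usual list form of the low-degree test.

**Lemma 6** *We have $|\Lambda|\le2/\epsilon$. Moreover, let a univariate polynomial $g_{y,z}$ of degree at most $D$ be given for each $y,z\in\mathbb F^m$. For uniform $y,z\in\mathbb F^m$ and $u\in\mathbb F$,*

$$\Pr\big[\,y+uz\text{ is unexplained and }f(y+uz)=g_{y,z}(u)\,\big]\le4\epsilon.$$

**Proof** Two members of $\Lambda$ agree on at most a fraction $D/q$ of the points. If there were $2/\epsilon$ members, their sets of agreement with $f$ would cover a fraction at least $2-2\epsilon^{-2}D/q>1$ of the space. This proves the first assertion.

Suppose that the second fails. Let $f'$ equal $f$ on the unexplained points, and equal the monomial $x_1^{D+1}$ on the explained ones. The probability that $z=0$ is at most $\epsilon$. Choosing on each line the polynomial that agrees best with $f'$, we see that $f'$ passes the low-degree test with probability at least $3\epsilon$. So some $Q$ of degree at most $D$ agrees with $f'$ on at least $2\epsilon q^m$ points.

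At most $(D+1)q^{m-1}\le\epsilon q^m$ of these points are explained, because $Q\ne x_1^{D+1}$. Hence $Q$ agrees with $f$ on at least $\epsilon q^m$ unexplained points. But then $Q\in\Lambda$ and these points are explained, a contradiction. ◇

Let $Z(t)=(t-1)(t-2)\cdots(t-5)$ and $T=\mathbb F\setminus\{1,\dots,5\}$. A *claim* is a pair $(\Gamma,I)$, where $\Gamma:\mathbb F\to\mathbb F^m$ and $I:\mathbb F\to\mathbb F$ are polynomial maps of degree at most 4. A polynomial $Q$ *satisfies* the claim if $Q(\Gamma(l))=I(l)$ for $l=1,\dots,5$, and *violates* it otherwise. If $\Gamma$ and $I$ are constant, the claim prescribes a single value of $Q$.

We enforce a claim by dividing by $Z$, a device also used in [6].

**Lemma 7** *Fix a claim $(\Gamma,I)$, and let a bivariate polynomial $G_{y,z}$ of degree at most $D$ be given for each $y,z\in\mathbb F^m$. Choose $y,z\in\mathbb F^m$, $t\in T$ and $u\in\mathbb F$ uniformly and independently, and put $x=\Gamma(t)+Z(t)(y+uz)$. Then*

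$$\Pr\big[\,f(x)=I(t)+Z(t)G_{y,z}(t,u)\ \text{ and }\ \mathrm{dec}_D(f,x)\text{ violates }(\Gamma,I)\,\big]\le5\epsilon.$$

**Proof** We first bound the part of the event in which $x$ is unexplained. Fix $t\in T$. The map $(y,z)\mapsto(y',z')=(\Gamma(t)+Z(t)y,\ Z(t)z)$ is a bijection, and $x=y'+uz'$. The expression $I(t)+Z(t)G_{y,z}(t,u)$ is a polynomial in $u$ of degree at most $D$, determined by $(y',z')$. By Lemma 6, this part has probability at most $4\epsilon$.

In the remaining part, some $Q\in\Lambda$ violates the claim and has

$$Q\big(\Gamma(t)+Z(t)(y+uz)\big)-I(t)-Z(t)G_{y,z}(t,u)=0.$$

For fixed $Q,y,z,u$, the left side is a polynomial in $t$ of degree at most $5D$. It is nonzero at one of $t=1,\dots,5$, since $Q$ violates the claim. So this part has probability at most $(2/\epsilon)\cdot5D/(q-5)\le\epsilon$. ◇

### 5.3 The Final Game

Each level of the game replaces a claim about a polynomial of degree $d$ by a claim about a polynomial of degree $O(\sqrt d)$, held by the other prover. Define

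$$d_i=80\cdot2^{\lambda/2^i}\quad(0\le i\le L),\qquad s_i=20\cdot2^{\lambda/2^{i+1}}\quad(0\le i<L).$$

Then $d_0=80\Delta$, $d_L=160$, $s_i^2=5d_i$ and $4s_i=d_{i+1}$. The dimensions are $m_0=2k$ and $m_i=4$ for $i\ge1$.

*Random choices.* The verifier chooses $\zeta\in\mathbb F^k$ and, for $0\le i<L$, a block

$$\omega_i=(x_i,z_i,t_i,u_i)\in\mathbb F^{m_i}\times\mathbb F^{m_i}\times T\times\mathbb F.$$

All these choices are uniform and independent. Write $U_i=(\zeta,\omega_0,\dots,\omega_{i-1})$, so that $U_0=\zeta$.

Let $\Gamma_0$ be the curve of degree at most 4 with $\Gamma_0(l)=p_l$ for $l=1,\dots,5$. Let $\Gamma_{i+1}$ be the constant curve at the point $(t_i,t_i^{s_i},u_i,u_i^{s_i})$. Define $y_i$ by the equation

$$x_i=\Gamma_i(t_i)+Z(t_i)(y_i+u_iz_i). \tag{3}$$

*Questions and answers.* Let $V_0$ be empty, and let $V_{i+1}=(U_i,y_i,z_i)$. There are steps $-1,0,\dots,L$. The first prover plays the even steps and the second prover the odd ones.

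- At step $-1$ the question is $\zeta$. The answer is $(v_1,\dots,v_5)\in\mathbb F^5$.
- At step $i$, for $0\le i<L$, the question is $(V_i,x_i)$. The answer is an element $e_i\in\mathbb F$.
- At step $L$ the question is $V_L$. The answer is a polynomial $Q_L$ in four variables of degree at most 160.

For uniform notation we regard $x_L$ as empty.

*Decision.* Let $I_0$ be the polynomial of degree at most 4 with $I_0(l)=v_l$ for $l=1,\dots,5$. Let $I_{i+1}$ be the constant

$$I_{i+1}=\frac{e_i-I_i(t_i)}{Z(t_i)}. \tag{4}$$

The verifier accepts if (2) holds and $Q_L$ satisfies the claim $(\Gamma_L,I_L)$.

The analysis rests on three properties of the questions.

**(a)** $U_i$ determines $\Gamma_i$, $V_i$ and the questions of all steps before $i$. This follows from the definitions and (3). Once the strategies are fixed, $U_i$ therefore also determines $I_i$.

**(b)** The question at step $i+2$ contains $U_{i+1}$. By (a), it determines all earlier questions to the same prover. Hence, under any strategy, each answer is a function of the current question alone.

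**(c)** Given $U_i$ and $x_{i+1}$, the tuple $(y_i,z_i,t_i,u_i)$ is uniform. Indeed, $\omega_i$ is independent of $U_i$ and $x_{i+1}$. For fixed $\Gamma_i,z_i,t_i,u_i$, equation (3) is a bijection between $x_i$ and $y_i$.

**Theorem 2** *Let $N$ be sufficiently large and let $\lambda\ge2\log\log N$ be a power of two. From $\varphi$ we can construct, in deterministic time $2^{O(\log N+\lambda\log\lambda)}$, a game with*

$$r=O(\log\lambda),\qquad\log|\Sigma|=O(\lambda),\qquad\log|\Omega|=O(\log N+\lambda\log\lambda).$$

*Its value is 1 if $\varphi$ is satisfiable, and at most $2^{-\lambda}$ otherwise.*

**Proof** We use the game just described, with a dummy round added at the end for one prover if needed. Every answer consists of a bounded number of field elements, and $\log q=O(\lambda)$. The random choices consist of $O(k+L)$ field elements, where $k=O(1+\log N/\lambda)$ and $L=\log\lambda$. The prime $q$ can be found by exhaustive search, and $\Phi$ can be evaluated by Lagrange interpolation. This gives the bounds on size and time.

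(*Completeness*) Suppose that $\varphi$ is satisfiable. We construct polynomials $W_i$ such that $W_i$ has degree at most $d_i$, is determined by $V_i$, and satisfies $(\Gamma_i,I_i)$. The provers answer $v_l=W_0(p_l)$, $e_i=W_i(x_i)$ and $Q_L=W_L$.

Let $W_0$ be the polynomial of Lemma 5. Then (2) holds and $W_0$ satisfies $(\Gamma_0,I_0)$. Given $W_i$, consider

$$G(t,u)=\frac{W_i\big(\Gamma_i(t)+Z(t)(y_i+uz_i)\big)-I_i(t)}{Z(t)}.$$

The numerator vanishes identically in $u$ at $t=1,\dots,5$, so $G$ is a polynomial. Its degree in each variable is less than $5d_i=s_i^2$. Writing the exponents in base $s_i$, we get a polynomial $W_{i+1}$, of degree less than $s_i$ in each of four variables, with

$$G(t,u)=W_{i+1}(t,t^{s_i},u,u^{s_i}).$$

Its degree is at most $4s_i=d_{i+1}$. By (a), it is determined by $(U_i,y_i,z_i)=V_{i+1}$. By (3) and (4), $G(t_i,u_i)=I_{i+1}$, so $W_{i+1}$ satisfies $(\Gamma_{i+1},I_{i+1})$. Thus the answers define legal strategies, and the verifier always accepts.

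(*Soundness*) Suppose that $\varphi$ is unsatisfiable, and fix any two strategies. Put $D_L=160$ and $D_i=s_iD_{i+1}$. Then

$$D_i\le D_0=160\cdot20^L\cdot2^{\lambda-1}\le80\lambda^5\Delta\le\Delta^2.$$

For $0\le i<L$, let $f_i(x)$ be the answer to the question $(V_i,x)$. By (b), this is a well-defined function on $\mathbb F^{m_i}$ that depends only on $V_i$. Let $Q_i=\mathrm{dec}_{D_i}(f_i,x_i)$. Together with the last answer $Q_L$, we have for each $0\le i\le L$ a polynomial $Q_i$ of degree at most $D_i$, determined by $(V_i,x_i)$. Let $E_i$ be the event that $Q_i$ satisfies $(\Gamma_i,I_i)$.

The polynomial $Q_0$ depends only on $x_0$, which is independent of $\zeta$. The event $E_0$ says that $v_l=Q_0(p_l)$ for all $l$. So Lemma 5 gives

$$\Pr[\,E_0\text{ and (2)}\,]\le\epsilon. \tag{5}$$

Next, fix $0\le i<L$ and condition on $U_i$ and $x_{i+1}$. By (a), this fixes $f_i$ and the claim $(\Gamma_i,I_i)$. The polynomial $Q_{i+1}$ is now a function of $(y_i,z_i)$ alone. So is

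$$G_{y_i,z_i}(t,u)=Q_{i+1}(t,t^{s_i},u,u^{s_i}),$$

which has degree at most $s_iD_{i+1}=D_i$. By (4), the event $E_{i+1}$ says precisely that

$$f_i(x_i)=I_i(t_i)+Z(t_i)\,G_{y_i,z_i}(t_i,u_i).$$

By (c) and (3) we may apply Lemma 7. After removing the conditioning we obtain

$$\Pr[\,E_{i+1}\text{ and not }E_i\,]\le5\epsilon. \tag{6}$$

Acceptance means that (2) and $E_L$ hold. It therefore implies either the event in (5) or one of the $L$ events in (6). Its probability is at most $(5L+1)\Delta^{-2}\le2^{-\lambda}$. ◇

## 6 The Hardness of Contact Map Overlap

**Theorem 3** *There is a constant $c>0$ such that the following problem is NP-hard under deterministic many-one reductions. Given two compact walks in $\mathbb Z^3$, the longer of which has $n$ residues, distinguish relative overlap 1 from relative overlap less than $n^{-c/\log\log n}$. The same holds for two permutations, the longer of which has length $n$.*

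**Proof** Let $\varphi$ be a formula of size $N$, padded so that $N$ is large. Let $\lambda$ be the largest power of two not exceeding $\log N/\log\log N$. Then $\lambda\ge2\log\log N$ and $\lambda\log\lambda\le\log N$, so Theorem 2 produces its game in polynomial time. The game has accepted triples, since the answers that are all zero except for a suitable $v_5$ and a suitable constant $Q_L$ are accepted.

Apply Theorem 1 with $J=2^\lambda$. We have

$$|\Omega|\,(2r|\Sigma|J)^r=2^{O(\log N+\lambda\log\lambda)}=N^{O(1)}.$$

So this step also takes polynomial time, and $2^\lambda\le|\Omega|\le n\le N^{C'}$ for an absolute constant $C'\ge1$.

If $\varphi$ is satisfiable, the relative overlap is 1. Otherwise it is at most $3\cdot2^{-\lambda}<2^{-\lambda/2}$. The function $\log n/\log\log n$ is increasing for large $n$, so

$$\frac{\log n}{\log\log n}\le\frac{C'\log N}{\log\log N}\le2C'\lambda.$$

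Hence $2^{-\lambda/2}\le n^{-c/\log\log n}$ with $c=1/(4C')$. ◇

**Corollary 1** *Unless $P=NP$, no polynomial algorithm approximates within a factor $n^{c/\log\log n}$ the contact map overlap of two compact walks in $\mathbb Z^3$, or the length of the longest common pattern of two permutations.*

**Proof** Such an algorithm would distinguish the two cases of Theorem 3. ◇

We have not proved hardness within a fixed power of $n$. The factor $\log\log n$ in the exponent comes from the number of levels of the game. A fixed power would follow from Theorem 1, with $r=1$, if the projection games conjecture [20] holds with polynomially small error and polynomial alphabets.

## 7 On the Strength of Relaxations

The formulation of [10] uses two graphs. The nodes of $G_x$ are the possible pairs of aligned residues, and those of $G_y$ are the possible pairs of shared contacts. In each graph, two nodes are adjacent when no alignment contains both. The overlap is the independence number of $G_y$, and it is proved in [10] that $G_x$ is perfect. Our result shows how little of this structure survives when the constraints on tails and on heads are imposed together.

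**Corollary 2** *Unless $P=NP$, no upper bound on the overlap that is computable in polynomial time stays within a factor $n^{c/\log\log n}$ of the optimum on all pairs of compact walks. Moreover, for some $c'>0$, it is NP-hard to approximate within $p^{c'/\log\log p}$ the maximum independent set in the union of two given permutation graphs on the same $p$ nodes.*

**Proof** The first assertion is immediate from Theorem 3.

For the second, take the node set $\pi\times\sigma$. For $i=1,2$, put $(e,f)\prec_i(e',f')$ if $e<_ie'$ and $f<_if'$. This partial order is the intersection of two total orders. One sorts by increasing $e$ and then by decreasing $f$, and the other by increasing $f$ and then by decreasing $e$. Its incomparability graph is therefore a permutation graph. The independent sets in the union of the two incomparability graphs are exactly the matches of $\pi$ and $\sigma$. Since $n\le p\le n^2$, Theorem 3 applies. ◇

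The first assertion covers every linear or semidefinite relaxation that can be solved in polynomial time, whatever cuts it uses.

For the particular relaxation of [10], on abstract contact maps, a large gap can be seen directly. Take $C(\pi)$ and $C(\sigma)$ with $\pi$ increasing and $\sigma$ decreasing, both of length $n/2$. Their overlap is 1. Give the value $1/(2n)$ to every variable. A clique of $G_x$ has at most $2n-1$ nodes, since its pairs $(i,u)$ have distinct differences $i-u$. Each activation constraint bounds at most one variable by another. The clique inequalities listed in [10] for $G_y$ have at most $n/2+1$ terms, and the odd-hole inequalities hold because all values are below $1/3$. So this solution is feasible, and its value is $n/8$.

These are worst-case statements, and they do not conflict with the computational results of [10]. They show that, unless $P=NP$, a guarantee of good bounds on real proteins must use more than the order constraints, self-avoidance, bounded degree and compactness in the sense of Section 3.
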